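# How Much Randomness Does Batching Need? Optimal Sampling for Monotone Finite-Sum Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random sampling reduces the cost of a monotone variational inequality with $n$ summands from $nT$ to $\sqrt nT$ evaluations, where $T=LR^2/\varepsilon$. We ask how many random bits this gain requires, and answer for methods that choose their indices non-adaptively. Under mean-square Lipschitz continuity, a speedup by a factor $\lambda$ requires $\Theta(T\log\lambda)$ bits. The batched optimistic method of Pichugin, Pechin, Beznosikov and Gasnikov attains this bound once each batch is generated from two random numbers. If the summands are also $\rho L$-Lipschitz, a polynomial speedup requires $\Theta(T\log 2\rho)$ bits. Consequently, at high accuracy no shuffle-once method beats deterministic methods by more than a constant factor. The obstruction comes from non-monotone summands: if all summands are monotone, the answer drops to $\Theta(\log n)$ bits for every $\varepsilon$.

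**Keywords:** variational inequalities · finite-sum problems · batching · randomness complexity · lower bounds

## 1 Introduction

We study the problem

$$\text{find } x^*\in\mathbb R^d \text{ with } \langle F(x^*),x-x^*\rangle+g(x)-g(x^*)\ge0\ \ \forall x,\qquad F=\frac1n\sum_{i=0}^{n-1}F_i, \tag{1}$$

where $F$ is monotone and $g$ is proper, convex and lower semicontinuous. The summands may or may not be monotone, and both cases occur.

**Example 1 (Saddle points).** If $F_i=(\nabla_{x_1}f_i,-\nabla_{x_2}f_i)$ with $f_i$ convex-concave, every summand is monotone.

**Example 2 (Policy evaluation).** Temporal-difference learning has $F_i(x)=\phi_i(\langle\phi_i-\alpha\phi_i',x\rangle-y_i)$ with $0<\alpha<1$. A single summand is typically not monotone. The average is monotone if the features $\phi_i$ and $\phi_i'$ have the same second-moment matrix.

Write $T=LR^2/\varepsilon$, where $L$ is a Lipschitz constant, $R$ bounds the distance to a solution and $\varepsilon$ is the accuracy. Deterministic methods evaluate $O(nT)$ summands [6]. Variance reduction needs only $O(n+\sqrt nT)$ evaluations [2,3]. Pichugin et al. [1], building on [7], keep this bound with batches of size up to $\sqrt n$.

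Their method draws about $\sqrt nT$ independent indices. Its analysis, however, uses a batch only through its mean and variance, so a large batch can be produced from very little randomness. This suggests the following question.

> *How many random bits does the speedup require, and does the batched method achieve this minimum?*

**Our contribution and related works.** We give matching upper and lower bounds, summarized in Table 1.

- Randomness must be supplied at a steady rate, although the problem is monotone. With fewer than $cT$ bits, only a constant-factor speedup is possible, even for affine problems with $L$-Lipschitz summands.
- For mean-square Lipschitz problems we find the whole trade-off. The batched method attains it at every speedup.
- We find how the answer depends on the largest Lipschitz constant of a summand. We also show that the dependence on $\varepsilon$ disappears for monotone summands.

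**Table 1.** Bounds for $T\ge\sqrt n$ and fixed $0<\delta<1/2$. The last column is the entropy of the index sequence. Each $\Theta$ includes a lower bound for all non-adaptive methods.

| Reference | Additional assumptions | Evaluations | Bits |
|---|---|---|---|
| Nemirovski [6] | | $O(nT)$ | $0$ |
| Pichugin et al. [1] | | $O(\sqrt nT)$ | $O(\sqrt nT\log n)$ |
| This paper | | $O(\sqrt nT)$ | $\Theta(T\log n)$ |
| This paper | $\lambda_0\le\lambda\le c\sqrt n$ | $nT/\lambda$ | $\Theta(T\log\lambda)$ |
| This paper | each $F_i$ is $\rho L$-Lipschitz | $n^{1/2+\delta}T$ | $\Theta(T\log2\rho)$ |
| This paper | each $F_i$ is monotone | $n^{1/2+\delta}T$ | $\Theta(\log n)$ |

The bound $\sqrt nT$ is optimal for mean-square Lipschitz problems in linear-span models, by Han et al. [4] and, for the residual, Zhou [5]. Those results count evaluations and not bits.

The closest work we know on saving randomness is by Jin et al. [8]; see also [9]. They reuse one sample across subproblems by solving each to high accuracy and adding noise, and their bounds hide logarithmic factors in the problem parameters. Our bounds are dimension-free, and our hard instances may have dimension exponential in the number of bits.

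Several tools are borrowed. The batches are a form of two-point sampling [10]. Lower bounds through polynomials go back to [11], and were applied to oblivious finite-sum methods in [12]. Our reduction to a linear span follows the idea of [13], and the chain in Theorem 4(b) is split among summands in the spirit of [4]. The main new ingredient is the amplifying block of Appendix C. The sources of each algorithm are given with it.

## 2 Problem Setup and Assumptions

Norms are Euclidean and logarithms are binary. The proximal operator of $g$ is available at no cost. The letters $c$ and $C$ denote positive absolute constants.

**Assumption 1.**

- $F$ is monotone, and (1) has a solution with $\|x^0-x^*\|\le R$.
- $\frac1n\sum_i\|F_i(x)-F_i(y)\|^2\le L^2\|x-y\|^2$ for all $x,y$.
- Each $F_i$ is $\rho L$-Lipschitz, where $1\le\rho\le\sqrt n$.

For $\rho=\sqrt n$ the last condition follows from the second. The assumptions of [1] imply this case, with $L$ equal to their $\bar L$. The case $\rho=1$ satisfies their assumptions.

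With $\mathcal C=\{u:\|u-x^0\|\le2R\}$, put

$$\operatorname{Gap}(z)=\sup_{u\in\mathcal C}\big[\langle F(u),z-u\rangle+g(z)-g(u)\big]\ \ge0 .$$

A method is *correct* on a class if its output satisfies $\mathbb E\operatorname{Gap}\le\varepsilon$ for every problem of the class, in every dimension. Throughout, $n$ exceeds an absolute constant and $T\ge\sqrt n$, so that $\sqrt nT$ dominates $n$.

**Definition 1.** A *non-adaptive method* draws a finite index sequence $\sigma=(i_1,\dots,i_q)$ whose law depends only on $n,L,R,\rho,\varepsilon$. At step $t$ it evaluates $F_{i_t}$ at one point. The query points and the output are arbitrary measurable functions of $\sigma$, $g$, $x^0$, earlier answers and additional coins. Its *cost* is $Q=\mathbb Eq$. Its *number of bits* $r$ is the Shannon entropy of $\sigma$.

If $\sigma$ is generated from $s$ fair coins, then $r\le s$. The definition covers sampling from a fixed distribution, periodic or random full passes, and shuffling. It imposes no linear-span condition.

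For the upper bounds we assume $n=2^H$. Adding zero summands and rescaling achieves this while at most doubling $n$ and $L$. Identify $\{0,\dots,n-1\}$ with the field $\mathbb F_n$, so that addition is bitwise XOR.

For a power of two $b\le n$, an **affine batch** is a set $S=\{a\cdot i:i\in I\}$. Here $a$ is a uniform nonzero field element, and $I$ is an independent uniform interval of the form $\{kb,\dots,kb+b-1\}$. Such a batch costs at most $2\log n$ bits. We write $F_S=\frac1b\sum_{i\in S}F_i$.

## 3 Main Part

We begin with the lower bound.

**Theorem 1.** There are absolute constants $c,\lambda_0>0$ with the following property. Let a non-adaptive method be correct under Assumption 1, with $Q\le nT/\lambda$ for some $\lambda\ge\lambda_0$. Then

$$r\ge c\,T\log\min\{\lambda,2\rho\}.$$

It suffices that the method be correct on affine problems with $g=0$.

The proof is in Appendix C. The hard problem has one block for each likely index sequence. Along that sequence the block imitates an expanding operator, although its average is strongly monotone. The block starts with weight $2^{-O(r)}$ and is amplified at every step. A method that makes progress too quickly on the rest of the problem therefore makes this block blow up.

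For the matching upper bound we use Algorithm 1 of [1] and change only the sampling.

**Algorithm 1 (Optimistic method with affine batches).** Let $m$ be the largest power of four with $m\le\lambda^2$. Replace the summands by the averages of $m$ equal groups. Put $b=\sqrt m$, $p=1/b$, $\eta=1/(12L)$ and $x^{-1}=w^{-1}=w^0=x^0$. For $k=0,\dots,K-1$:

1. Draw an affine batch $S$ of $b$ groups.
2. Set $\Delta^k=2F_S(x^k)-F_S(x^{k-1})-F_S(w^{k-1})+F(w^{k-1})$.
3. Set $x^{k+1}=\operatorname{prox}_{\eta g}(x^k+p(w^k-x^k)-\eta\Delta^k)$.
4. Set $w^{k+1}=x^{k+1}$ with probability $p$, and $w^{k+1}=w^k$ otherwise.

Return the average of $x^1,\dots,x^K$.

**Theorem 2.** For $2\le\lambda\le\sqrt n$ and $K=\lceil96T\rceil$, Algorithm 1 is correct under Assumption 1, with $Q=O(nT/\lambda)$ and $r=O(T\log\lambda)$.

The proof is in Appendix A. Together with Theorem 1 it settles the mean-square case.

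**Corollary 1.** Let $\rho=\sqrt n$ and $\lambda_0\le\lambda\le c\sqrt n$. The least number of bits of a correct non-adaptive method with $Q\le nT/\lambda$ is $\Theta(T\log\lambda)$.

When $\rho$ is small, Theorem 1 leaves room to keep a batch for several steps. The next method does so, and then removes the resulting bias with a second batch. Its inner step is Tseng's [14], and its reference point is averaged as in [2].

**Algorithm 2 (Batch reuse with correction).** The parameters are $h$, $b$, $m=h\lceil\sqrt n\rceil$ and $\eta=1/(2L)$. Start from $x=w=x^0$ and repeat the following block $\lceil12T/h\rceil$ times.

1. Draw independent affine batches $S,S'$ of size $b$. Let $G=F_S-F_S(w)+F(w)$, and define $G'$ from $S'$ in the same way.
2. Starting from $x_0=x$, compute for $t=0,\dots,h-1$
$$u_t=\arg\min_u\Big\{\eta g(u)+\tfrac1{2m}\|u-w\|^2+\tfrac12\|u-x_t+\eta G(x_t)\|^2\Big\},$$
$$x_{t+1}=u_t-\eta\,(G(u_t)-G(x_t)).$$
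3. Set $x=x_h+\eta\sum_{t<h}(G(u_t)-G'(u_t))$.
4. After every $\lceil\sqrt n\rceil$ blocks, set $w$ to the average of the last $m$ points $u_t$ and compute $F(w)$.

Return the average of all points $u_t$.

**Theorem 3.** For every integer $h\ge1$ and a suitable $b$, Algorithm 2 is correct under Assumption 1, with $Q\le(2\rho)^{Ch}\sqrt nT$ and $r=O(\lceil T/h\rceil\log n)$.

The proof is in Appendix B. The amplifying block behind Theorem 1 uses non-monotone summands, and the next theorem shows that this is unavoidable.

**Theorem 4.** Consider the problems satisfying Assumption 1 in which every $F_i$ is monotone.

(a) For every $\theta\in[16,n]$ there is a correct non-adaptive method with
$$Q=O(\theta\sqrt nT\log^2n),\qquad r=O\Big(\log n\cdot\log\frac{2\log n}{\log\theta}\Big).$$

(b) Every correct non-adaptive method with $Q\le nT/\lambda$, where $1\le\lambda\le\sqrt n$, has $r\ge\frac12\log\lambda-7$.

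The method and the proof are in Appendix D. Taking $\theta=16$ gives cost $O(\sqrt nT\log^2n)$ with $O(\log n\log\log n)$ bits.

**Corollary 2.** Fix $0<\delta<1/2$ and let $n\ge n_0(\delta)$. The least number of bits of a correct non-adaptive method with $Q\le n^{1/2+\delta}T$ is

- $\Theta_\delta(T\log2\rho)$ under Assumption 1;
- $\Theta_\delta(\log n)$ if the summands are also monotone.

*Proof.* The lower bounds are Theorems 1 and 4(b) with $\lambda=n^{1/2-\delta}$. For the first upper bound, use Theorem 3 with $h=\lfloor\delta\log n/(C\log2\rho)\rfloor$ if this is positive. Otherwise $\log n=O_\delta(\log2\rho)$, and Theorem 2 with $\lambda=\sqrt n$ applies. For the second, use Theorem 4(a) with $\theta=n^{\delta/2}$. ∎

**Corollary 3.** Suppose the index sequence of a method is determined by one random permutation of the summands. If the method is correct under Assumption 1, even with $\rho=1$, and $T\ge Cn\log n$, then $Q=\Omega(nT)$.

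*Proof.* Here $r\le\log n!\le n\log n$, so Theorem 1 excludes $Q\le nT/\lambda_0$. ∎

## 4 Conclusion

For mean-square Lipschitz problems, the optimistic method with affine batches of size about $\sqrt n$ is optimal in both evaluations and random bits. Individual Lipschitz bounds save at most a logarithmic factor in bits. Monotonicity of the summands removes the dependence on accuracy altogether.

Three questions remain. Our lower bounds do not cover methods that choose indices from the oracle's answers. For $\rho=1$ and cost $O(\sqrt nT)$, the bounds $\Omega(T)$ and $O(T\log n)$ do not meet. For monotone summands and cost $\tilde O(\sqrt nT)$, a factor $\log\log n$ separates the bounds.

## Appendix A. Proof of Theorem 2

We first record the one property of affine batches that is needed.

**Lemma 1.** Let $\xi_0,\dots,\xi_{n-1}$ be vectors with sum zero. Let $I$ range over the intervals $\{kb,\dots,kb+b-1\}$, and put $Y_a=\sum_I\|\sum_{i\in I}\xi_{a\cdot i}\|^2$. Then $Y_a\le b\sum_i\|\xi_i\|^2$ for every $a\ne0$, and $\mathbb E_aY_a\le\sum_i\|\xi_i\|^2$. Consequently, an affine batch satisfies $\mathbb EF_S=F$ and

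$$\mathbb E\|(F_S-F)(x)-(F_S-F)(y)\|^2\le L^2\|x-y\|^2/b. \tag{2}$$

*Proof.* The first bound is Cauchy–Schwarz. The intervals are the cosets of the additive subgroup $\{0,\dots,b-1\}$. Hence $Y_a=\sum_{j<b}\sum_i\langle\xi_i,\xi_{i+a\cdot j}\rangle$.

The term $j=0$ equals $\sum\|\xi_i\|^2$. For $j\neq0$ the product $a\cdot j$ is uniform among nonzero elements, so the term has mean $-\sum\|\xi_i\|^2/(n-1)\le0$.

For fixed $a$ the $n/b$ batches partition the indices, which gives unbiasedness. For (2), take $\xi_i=(F_i-F)(x)-(F_i-F)(y)$, so that $\sum\|\xi_i\|^2\le nL^2\|x-y\|^2$. ∎

*Proof of Theorem 2.* The argument follows [1]. By Jensen's inequality, the group averages satisfy the mean-square condition with the same $L$. Put

$$a_k=\|x^{k+1}-x^k\|^2,\qquad c_k=\|x^{k+1}-w^k\|^2,\qquad D_k=F(x^k)-F(x^{k-1}).$$

Then $\Delta^k=F(x^{k+1})-D_{k+1}+D_k+\delta^k$, where $\delta^k$ has conditional mean zero. By (2),

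$$\mathbb E\|\delta^k\|^2\le2pL^2\,\mathbb E(a_{k-1}+c_{k-1}),\qquad a_{-1}=c_{-1}=0. \tag{3}$$

Define

$$\Psi_k(u)=(1-p)\|x^k-u\|^2+\|w^k-u\|^2,$$
$$e_k(u)=\|w^{k+1}-u\|^2-p\|x^{k+1}-u\|^2-(1-p)\|w^k-u\|^2 .$$

The optimality condition of the proximal step gives

$$2\eta\big[\langle\Delta^k,x^{k+1}-u\rangle+g(x^{k+1})-g(u)\big]\le\Psi_k(u)-\Psi_{k+1}(u)+e_k(u)-(1-p)a_k-pc_k .$$

Sum over $k$. Since $D_0=0$, the terms containing $D_k$ reduce to

$$2\eta\langle D_K,x^K-u\rangle-2\eta\sum_k\langle D_k,x^{k+1}-x^k\rangle\le\Psi_K(u)+\tfrac14\sum_ka_k ,$$

where we used $\eta L\le1/8$ and $p\le1/2$. Also $2\eta|\langle\delta^k,x^{k+1}-x^k\rangle|\le a_k/8+8\eta^2\|\delta^k\|^2$. For the output $z$, monotonicity of $F$ and convexity of $g$ now give

$$2\eta K\big[\langle F(u),z-u\rangle+g(z)-g(u)\big]\le2\|x^0-u\|^2+\sum_k\Big[e_k(u)-2\eta\langle\delta^k,x^k-u\rangle+8\eta^2\|\delta^k\|^2-\frac{a_k}8-pc_k\Big].$$

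The sum $\sum_k[e_k(u)-2\eta\langle\delta^k,x^k-u\rangle]$ has mean zero at $u=x^0$. At a general $u$ it differs from that value by $2\langle M,u-x^0\rangle$, where

$$M=\sum_k(\eta\delta^k-\zeta^k),\qquad \zeta^k=w^{k+1}-px^{k+1}-(1-p)w^k .$$

The vectors $\delta^k$ and $\zeta^k$ are orthogonal martingale increments, and $\mathbb E\|\zeta^k\|^2\le p\,\mathbb Ec_k$. Using $2\langle M,u-x^0\rangle\le\frac12\|M\|^2+2\|u-x^0\|^2$, we obtain

$$2\eta K\,\mathbb E\operatorname{Gap}(z)\le16R^2+\sum_k\mathbb E\Big[9\eta^2\|\delta^k\|^2-\frac{a_k}8-\frac{pc_k}2\Big]\le16R^2,$$

where the last step is (3). Hence $\mathbb E\operatorname{Gap}(z)\le96LR^2/K\le\varepsilon$.

An iteration costs $3bn/m+pn=4n/b\le8n/\lambda$ evaluations on average, and at most $2\log m+1$ bits. The initial pass costs $n\le nT/\lambda$. ∎

## Appendix B. Proof of Theorem 3

Here $\Gamma$ denotes a quantity at most $(2\rho)^{Ch}$, with $C$ changing from line to line. Let $b$ be the least power of two above $(2\rho)^{C_0h}m$, for a sufficiently large absolute constant $C_0$. If this exceeds $n$, take $b=n$; then all noise terms below vanish.

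Fix one block and condition on the past. Write $\nu=G-F$, $\nu'=G'-F$, and

$$X=\sum_{t<h}\big(\|u_t-w\|^2+\|x_t-u_t\|^2\big),\qquad\Delta=\eta\sum_{t<h}\big(\|\nu(x_t)\|+\|\nu(u_t)\|\big).$$

The points $x_t,u_t$ depend on $S$, so (2) does not apply to them directly.

**Lemma 2.** $\mathbb E\Delta^2\le(\Gamma/b)\,\mathbb EX$.

*Proof.* Let $x_t^\circ,u_t^\circ$ be the points obtained from the same $x_0$ with $F$ in place of $G$. They do not depend on $S$. Let $N$ be the maximum of $\eta\|\nu\|$ over these points, for $t<h$. Put $\alpha_t=\|x_t-x_t^\circ\|$ and $\beta_t=\|u_t-u_t^\circ\|$.

Proximal operators are nonexpansive and $G$ is $\rho L$-Lipschitz. Therefore

$$\beta_t\le2\rho\alpha_t+N,\qquad\alpha_{t+1}\le2\rho\beta_t+\rho\alpha_t+2N .$$

Since $\alpha_0=0$, we get $\alpha_t,\beta_t\le\Gamma N$. As $\nu$ is $2\rho L$-Lipschitz, also $\Delta\le\Gamma N$. By (2) and the triangle inequality,

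$$\mathbb EN^2\le\frac1{4b}\sum_{t<h}\big(\|x_t^\circ-w\|^2+\|u_t^\circ-w\|^2\big)\le\frac\Gamma b\,\mathbb E(X+N^2).$$

Because $b\ge2\Gamma$, the last term can be moved to the left. ∎

*Proof of Theorem 3.* Put $\tilde x_t=x_t+\eta\sum_{\tau<t}\nu(u_\tau)$. The definition of $u_t$ gives some $s_t\in\partial g(u_t)$ with

$$\tilde x_t-\tilde x_{t+1}=\eta(F(u_t)+s_t)+(u_t-w)/m. \tag{4}$$

Moreover,

$$\tilde x_{t+1}-u_t=\eta\big(F(x_t)-F(u_t)\big)+\eta\nu(x_t)+\eta\sum_{\tau<t}\nu(u_\tau).$$

Write $a=\|x_t-u_t\|$. Then $\|\tilde x_{t+1}-u_t\|\le a/2+\Delta$ and $\|\tilde x_t-u_t\|^2\ge a^2-2a\Delta$. Hence

$$\|\tilde x_{t+1}-u_t\|^2-\|\tilde x_t-u_t\|^2\le-a^2/2+10\Delta^2 .$$

Take the inner product of (4) with $2(u_t-u)$ and sum over the block:

$$2\eta\sum_t\big[\langle F(u),u_t-u\rangle+g(u_t)-g(u)\big]\le\|x-u\|^2-\|\tilde x_h-u\|^2+\frac1m\sum_t\big(\|w-u\|^2-\|u_t-u\|^2\big)-\frac Xm+10h\Delta^2 .$$

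The next block starts from $x^+=\tilde x_h-\zeta$, where $\zeta=\eta\sum_t\nu'(u_t)$. Since $S'$ is independent of $S$, we have $\mathbb E[\zeta\mid S]=0$ and $\mathbb E\|\zeta\|^2\le(h/b)\mathbb EX$. Furthermore,

$$-\|\tilde x_h-u\|^2=-\|x^+-u\|^2+\|\zeta\|^2-2\langle\zeta,\tilde x_h-x^0\rangle+2\langle\zeta,u-x^0\rangle ,$$

and the third term on the right has mean zero.

Now sum over all blocks, with $K=h\lceil12T/h\rceil$ steps in total.

- The terms $\|x-u\|^2-\|x^+-u\|^2$ sum to at most $\|x^0-u\|^2$.
- By convexity, the terms $\frac1m(\|w-u\|^2-\|u_t-u\|^2)$ telescope between updates of $w$. Their sum is also at most $\|x^0-u\|^2$.
- Finally, $2\langle\sum\zeta,u-x^0\rangle\le\|\sum\zeta\|^2+\|u-x^0\|^2$, and the vectors $\zeta$ are martingale increments.

Therefore

$$2\eta K\,\mathbb E\operatorname{Gap}\le12R^2+\sum_{\text{blocks}}\mathbb E\big[10h\Delta^2+2\|\zeta\|^2-X/m\big]\le12R^2 ,$$

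by Lemma 2 and the choice of $b$. Thus $\mathbb E\operatorname{Gap}\le12LR^2/K\le\varepsilon$.

The cost is $O(Kb+n+nK/m)\le\Gamma\sqrt nT$, and a block uses at most $4\log n$ bits. ∎

## Appendix C. Proof of Theorem 1

By rescaling we may take $L=8$ and $R=6$, so that $T=288/\varepsilon$. Let $\Sigma$ be the set of index sequences of length at most $4Q$ and probability at least $2^{-4r}$. Markov's inequality, applied to $q$ and to $\log(1/\Pr(\sigma))$, gives

$$\Pr(\Sigma)\ge\tfrac12,\qquad s:=|\Sigma|\le16^r .$$

All instances have $g=0$, $x^0=0$ and $F_i(x)=A_ix-f$, with invertible mean matrix $A$. Testing the gap at $u=x^*+y$ gives

$$\operatorname{Gap}(v)\ge\langle Ay,v-x^*\rangle-\langle Ay,y\rangle\qquad(\|y\|\le R). \tag{5}$$

For $\sigma=(i_1,\dots,i_q)$, let $V_t$ be the span of $f$ and of all products $A_{i_{t_k}}\cdots A_{i_{t_1}}f$ with $t_1<\dots<t_k\le t$. Put $V(\sigma)=V_q$. The first lemma reduces arbitrary query points to this span.

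**Lemma 3.** Suppose such an instance satisfies Assumption 1, and $\operatorname{Gap}(v)\ge\varepsilon_0>0$ for all $\sigma\in\Sigma$ and $v\in V(\sigma)$. Then there is an affine instance with the same $L,R,\rho$ on which the method has $\mathbb E\operatorname{Gap}\ge\varepsilon_0/4$. Its summands are monotone if the $A_i$ are.

*Proof.* Let the matrices $A_i$ be $D\times D$. On $\mathbb R^{D\times N}$ with the Frobenius norm, put $\tilde F_i(X)=A_iX-fe_1^\top$. Run the method on $O\tilde F_iO^{-1}$, where $O$ is a Haar-random orthogonal map of this space. The constants and monotonicity are preserved.

Fix $\sigma\in\Sigma$ and the additional coins. Let $X_1,\dots,X_q$ and $X=X_{q+1}$ be the preimages under $O$ of the queries and of the output. Define

$$W_0=\operatorname{span}\{fe_1^\top\},\qquad W_t=W_{t-1}+\operatorname{span}\{X_t,A_{i_t}X_t\}.$$

Reveal $O$ successively on these subspaces. Its restriction to $W_{t-1}$ determines the $t$-th query, and the unrevealed part of $O$ is conditionally Haar distributed. So the component of $X_t$ orthogonal to $W_{t-1}$ is either zero or has a uniformly random direction. We can therefore generate the process from independent standard Gaussian matrices $Z_1,\dots,Z_{q+1}$, in such a way that $X_t\in W_{t-1}+\operatorname{span}\{Z_t\}$.

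Let $E\subset\mathbb R^N$ be the span of the rows of all $Z_t$. Let $\mathcal Y$ be the space of matrices whose rows lie in $E$. It is invariant under left multiplication, so by induction $W_t\subset V_te_1^\top+\mathcal Y$. Thus

$$X=ve_1^\top+Y,\qquad v\in V(\sigma),\quad Y\in\mathcal Y .$$

Let $\delta$ be the norm of the projection of $e_1$ onto $E$. By rotation invariance, $\mathbb E\delta^2\le D(q+1)/N$. We have $\|Ye_1\|\le\delta\|Y\|$. Since $X$ and $Y$ agree outside the first column, $\|X\|^2\ge(1-\delta^2)\|Y\|^2$. Hence

$$\|Xe_1-v\|\le\delta\|X\|/\sqrt{1-\delta^2}.$$

By (5), the gap of $X$ in the new problem is at least $R\|A^\top(X-X^*)\|-LR^2$. So either this gap exceeds $\varepsilon_0$, or $\|X\|\le B$ for some $B$ independent of $N$.

The gap of $X$ is also at least the original gap of $Xe_1$, and the original gap function is $3LR$-Lipschitz. In both cases the gap of $X$ is at least $\varepsilon_0-3LRB\delta/\sqrt{1-\delta^2}$.

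Gaps are nonnegative, so for large $N$ the expected gap is at least $\varepsilon_0/2$ for every $\sigma\in\Sigma$. Averaging over $\sigma$ and fixing a suitable $O$ completes the proof. ∎

The second lemma is the classical chain. On $\mathbb R^{2m}$ let $(Px)_j=\frac12(x_{j-1}-x_{j+1})$, with $x_0=x_{2m+1}=0$. Let $f^0=m^{-1/2}e_1$.

**Lemma 4.** The matrix $P$ is skew-symmetric and invertible, with $\|P\|\le1$ and $\|P^{-1}f^0\|=2$. If $|x_{2m}|\le m^{-1/2}$, then $\|Px-f^0\|\ge1/(2m)$.

*Proof.* The equations $Px=f^0$ have a unique solution. Its odd coordinates are $0$ and its even coordinates are $-2m^{-1/2}$. For any $x$, the $m$ odd coordinates of $Px-f^0$ sum to $-x_{2m}/2-m^{-1/2}$. Apply Cauchy–Schwarz. ∎

*Proof of Theorem 1.* Put $\Lambda=\min\{4\rho,\lambda^{1/4},\sqrt n\}$. For large $\lambda_0$ and $n$ we have $\Lambda\ge4$. Let

$$\ell=\lfloor n/\Lambda^2\rfloor,\qquad K=\lfloor4Q/\ell\rfloor+1\le8\Lambda^2Q/n+1,\qquad m=K+2+\lceil r/\log\Lambda\rceil .$$

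Cut each $\sigma\in\Sigma$ into consecutive windows of length $\ell$, numbered $0,\dots,K-1$. The last windows may be short or empty. Let $B_k^\sigma$ be a set of exactly $\ell$ indices containing all those used in window $k$.

**Construction.** The instance is block diagonal. On the *chain block* $\mathbb R^{2m}$, all $A_i$ equal $P$, and $f$ equals $f^0$.

Each $\sigma\in\Sigma$ has its own *amplifying block*, with orthonormal basis $e_{t,k}$ for $0\le t\le4Q$ and $0\le k<K$. Symbols outside this range mean zero. On this block $f$ equals $s^{-1/2}e_{0,0}$, and

$$A_ie_{t,k}=\begin{cases}\Lambda e_{t+1,k}, & i\in B_k^\sigma,\\[2pt] e_{t+1,k+1}+2e_{t,k}-\frac2\Lambda e_{t,k+1}, & i\notin B_k^\sigma .\end{cases} \tag{6}$$

**The assumptions hold.** Let $U_1$ and $U_2$ be the shifts in $t$ and in $k$. Let $\Pi_i$ project onto the basis vectors with $i\in B_k^\sigma$. Then

$$A_i=\Lambda U_1\Pi_i+W(I-\Pi_i),\qquad W=U_1U_2+2I-\tfrac2\Lambda U_2 .$$

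We have $\|W\|\le7/2$ and $\langle Wz,z\rangle\ge\|z\|^2/2$. Also $\frac1n\sum_i\Pi_i=\beta I$, with $\beta=\ell/n\le\Lambda^{-2}$. It follows that

$$\|A_i\|\le\Lambda+\tfrac72\le8\rho,\qquad\Big(\frac1n\sum_i\|A_iz\|^2\Big)^{1/2}\le\big(\Lambda\sqrt\beta+\tfrac72\big)\|z\|\le8\|z\| .$$

The mean $A=\beta\Lambda U_1+(1-\beta)W$ is strongly monotone with constant at least $\frac{15}{32}-\frac14>\frac15$. The part of $f$ in the amplifying blocks has norm $1$, so that part of $x^*$ has norm at most $5$. By Lemma 4, $\|x^*\|\le\sqrt{29}<6$.

**The block of $\sigma$ records the polynomial applied to the chain.** Fix $\sigma\in\Sigma$ and $v\in V(\sigma)$. Write $v$ as a combination of ordered products, and let $p_t$ be the sum of the coefficients of the products of length $t$. The chain part of $v$ is then

$$v^0=\sum_tp_tP^tf^0 .$$

On the block of $\sigma$, define a linear map by $\Phi e_{t,k}=\Lambda^ke_t$. Its norm is at most $\Lambda^K$. Away from the boundary of the index range, both lines of (6) give

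$$\Phi A_ie_{t,k}=\Lambda\cdot\Lambda^ke_{t+1}. \tag{7}$$

The boundary is never crossed. Products have length at most $4Q$, which controls $t$. During window $k$, only indices in $B_k^\sigma$ are applied. By induction, the second coordinate stays at most $k$, and the second line of (6) is used only on vectors $e_{t,k'}$ with $k'<k$.

By (7), the part $v^\sigma$ of $v$ in this block satisfies $\Phi v^\sigma=s^{-1/2}\sum_tp_t\Lambda^te_t$. Therefore

$$|p_t|\le\sqrt s\,\Lambda^{K-t}\|v^\sigma\|. \tag{8}$$

**The gap is large.** Suppose $\operatorname{Gap}(v)<1$. Let $z$ be the part of $v-x^*$ in the amplifying blocks. If $\|z\|\ge1$, then (5) with $y=z/\|z\|$ gives $\operatorname{Gap}(v)\ge(\|z\|-1)/5$. Hence $\|z\|\le6$ and $\|v^\sigma\|\le11$.

The last coordinate of $P^tf^0$ vanishes for $t<2m-1$, and it never exceeds $m^{-1/2}$ in absolute value. By (8) and the choice of $m$,

$$\sqrt m\,|v^0_{2m}|\le\sum_{t\ge2m-1}|p_t|\le15\cdot4^r\Lambda^{K-2m+1}\le1 .$$

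Now use (5) with $y$ in the chain block. Since $P$ is skew-symmetric, Lemma 4 gives

$$\operatorname{Gap}(v)\ge6\|Pv^0-f^0\|\ge3/m .$$

As $m\ge3$, the bound $\operatorname{Gap}(v)\ge3/m$ holds for every $v\in V(\sigma)$.

**Conclusion.** Lemma 3 and correctness give $\varepsilon\ge3/(4m)$. Hence

$$T\le384m\le384\Big(\frac{8T}{\sqrt\lambda}+4+\frac r{\log\Lambda}\Big),$$

where we used $\Lambda^2Q/n\le T/\sqrt\lambda$. For large $\lambda_0$ and $n$, this forces $r\ge cT\log\Lambda$. Finally, $\log\Lambda\ge\frac14\log\min\{\lambda,2\rho\}$. ∎

## Appendix D. Proof of Theorem 4

The method for part (a) solves a short sequence of proximal subproblems with growing regularization, in the spirit of [17]. Each subproblem is solved by cyclic sweeps in one fixed order. A sweep is a graph Douglas–Rachford step [15] with a relative-error correction [16]. The speedup comes from the choice of the graph and of the order.

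The graph has vertices $0,\dots,n$. For each level $\ell=0,\dots,H-1$ it contains all edges $(k2^\ell,(k+1)2^\ell)$ with $0\le k<n/2^\ell$. It also contains $H$ parallel *long edges* $(0,n)$. Edges are written with the smaller endpoint first. Every degree $d_j$ is at least $2$.

**Algorithm 3 (Sweeps).** The input is a center $y$, a number $\mu>0$, a nonzero $a\in\mathbb F_n$ and a number of sweeps $K$. Put $\gamma=1/(\sqrt nL)$ and

$$\psi=g+\tfrac\mu2\|\cdot-y\|^2,\qquad G_j=F_{a\cdot(j-1)}-F_{a\cdot(j-1)}(y)+F(y).$$

Initialize $w=y$, and $z_e=y$ for every edge $e$. A sweep visits $j=0,\dots,n$ in order, and at vertex $j$ it forms

$$\bar z_j=\sum_{e=(j,k)}z_e+\sum_{e=(i,j)}(2x_i-z_e).$$

1. For $j=0$, set $x_0=(w+\bar z_0)/(1+d_0)$.
2. For $j\ge1$, start from $u^0=x_{j-1}$ and iterate $u^{t+1}=\operatorname{prox}_{\gamma\psi/d_j}\big((\bar z_j-\gamma G_j(u^t))/d_j\big)$. Set $x_j=u^{H+4}$ and $\epsilon_j=\gamma(G_j(u^{H+3})-G_j(x_j))$.
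3. At the end of the sweep, set $w^+=x_0+\sum_j\epsilon_j$, and $z_e^+=z_e+x_j-x_i$ for every $e=(i,j)$.

Return the average $\bar x$ of $x_1,\dots,x_n$ over all sweeps. The cost is $O(nHK)$.

**Lemma 5.** Let the summands be monotone, and let $\hat x$ be the zero of $F+\partial\psi$. For uniformly random $a$,

$$\mathbb E\|\bar x-\hat x\|^2\le\frac{3HL}{\sqrt n\,\mu K}\|y-\hat x\|^2 .$$

For any fixed $a$, the same bound holds with an extra factor $n$.

*Proof.* **Inner errors.** The map $\gamma G_j$ is $1$-Lipschitz, so the inner iteration is a $\frac12$-contraction. Let $u^\infty$ be its fixed point, and put $t=H+4$. Then

$$\|u^t-u^{t-1}\|\le3\cdot2^{-t}\|u^0-u^\infty\|,\qquad\|u^t-u^0\|\ge(1-2^{-t})\|u^0-u^\infty\| .$$

Consequently, for some $v_j\in(G_j+\partial\psi)(x_j)$,

$$\bar z_j-d_jx_j=\gamma v_j+\epsilon_j,\qquad\|\epsilon_j\|\le\frac{\|x_j-x_{j-1}\|}{3n}. \tag{9}$$

At vertex $0$ we have $\bar z_0-d_0x_0=x_0-w$.

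**A comparison flow.** Put $D=\|y-\hat x\|$, $\xi_0=0$, and $\xi_j=G_j(\hat x)-F(\hat x)$ for $j\ge1$. Then

$$\xi_j\in(G_j+\partial\psi)(\hat x),\qquad\sum_j\xi_j=0,\qquad\sum_j\|\xi_j\|^2\le nL^2D^2 .$$

We construct vectors $\phi_e$ whose net outflow at each vertex $j$ is $\gamma\xi_j$. First put $y-\hat x$ on every level edge and $\hat x-y$ on every long edge. This has zero net outflow everywhere.

Next, for $1\le j<n$, let $2^\ell$ be the largest power of two dividing $j$. Add $\gamma\sum_{j-2^\ell<i\le j}\xi_i$ to the level edge $(j,j+2^\ell)$. These edges form a tree rooted at $n$, in which the subtree of $j$ is $(j-2^\ell,j]$. So the net outflows are as required.

Define $Z_e=z_e-\hat x-\phi_e$ and $\mathcal E=\|w-\hat x\|^2+\sum_e\|Z_e\|^2$. Initially,

$$\mathcal E_0=(1+4H)D^2+\gamma^2\sum_{1\le j<n}\Big\|\sum_{j-2^\ell<i\le j}\xi_i\Big\|^2 .$$

Apply Lemma 1 at each of the $H$ levels. This gives $\mathbb E\mathcal E_0\le6HD^2$, and $\mathcal E_0\le6HnD^2$ for every $a$.

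**One sweep.** With $X_j=x_j-\hat x$, we have

$$\bar z_j-d_jx_j-\gamma\xi_j=\sum_{e=(j,k)}(Z_e-X_j)+\sum_{e=(i,j)}(2X_i-Z_e-X_j).$$

Take the inner product with $2X_j$ and sum over $j$. On the right, the edge $e=(i,j)$ contributes

$$2\langle Z_e,x_i-x_j\rangle-2\|x_i-x_j\|^2=\|Z_e\|^2-\|Z_e^+\|^2-\|x_i-x_j\|^2 .$$

Each $G_j+\partial\psi$ is $\mu$-strongly monotone. By (9), the left side is therefore at least

$$2\gamma\mu\sum_{j\ge1}\|X_j\|^2+2\langle w^+-w,X_0\rangle+2\sum_j\langle\epsilon_j,x_j-x_0\rangle .$$

Also $2\langle w^+-w,X_0\rangle\ge\|w^+-\hat x\|^2-\|w-\hat x\|^2-\|\sum_j\epsilon_j\|^2$. Combining these relations,

$$2\gamma\mu\sum_{j\ge1}\|X_j\|^2\le\mathcal E-\mathcal E^+-\sum_{e=(i,j)}\|x_i-x_j\|^2+\Big\|\sum_j\epsilon_j\Big\|^2+2\sum_j\|\epsilon_j\|\,\|x_j-x_0\| .$$

By (9), the last two terms total at most

$$\frac1n\Big(\sum_j\|x_j-x_{j-1}\|\Big)^2\le\sum_j\|x_j-x_{j-1}\|^2 .$$

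This is cancelled by the edges of level $0$. Summing over sweeps and using Jensen's inequality gives $\|\bar x-\hat x\|^2\le\mathcal E_0/(2\gamma\mu nK)$. ∎

*Proof of Theorem 4(a).* Put

$$t_j=\theta^{(5/4)^{j-1}},\qquad\mu_1=\frac{\varepsilon}{240R^2},\qquad\mu_j=\min\{L,\mu_1t_j/\theta\}.$$

Then $t_{j+1}\ge2t_j$. Let $J=O(\log T)$ be the first index with $\mu_J=L$.

Starting from $y_0=x^0$, obtain $y_j$ for $j=1,\dots,J-1$ by running Algorithm 3 with center $y_{j-1}$, parameter $\mu_j$, and

$$K_j=\big\lceil3HL\,4^jt_j^{3/4}/(\sqrt n\mu_j)\big\rceil$$

sweeps. Use a fresh random $a$ while $t_j<n^4$, and $a=1$ afterwards. With $y=y_{J-1}$, return $z=\operatorname{prox}_{g/L}(y-F(y)/L)$.

**Cost and bits.** There are $O(\log(2\log n/\log\theta))$ random stages, each using at most $H$ bits. The series $\sum_j4^jt_j^{-1/4}$ is bounded by an absolute constant. Hence $\sum_jK_j=O(J+H\theta T/\sqrt n)$. Since $T\ge\sqrt n$, this gives $Q=O(\theta\sqrt nTH^2)$.

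**Accuracy.** Let $\mathcal M=F+\partial g$ and $\mathcal J_\mu=(I+\mathcal M/\mu)^{-1}$. Put

$$\hat x_j=\mathcal J_{\mu_j}y_{j-1},\qquad\varrho_j=\mu_j\|y_{j-1}-\hat x_j\|_{L^2},$$

where $\|\cdot\|_{L^2}$ is the root mean square. For both kinds of stage, Lemma 5 gives

$$\|y_j-\hat x_j\|_{L^2}\le2^{-j}t_j^{-1/4}\varrho_j/\mu_j .$$

We use two standard facts: $I-\mathcal J_\mu$ is nonexpansive, and $\mu\|x-\mathcal J_\mu x\|\le\|v\|$ for every $v\in\mathcal M(x)$. They give $\varrho_1\le\mu_1R$. Since $\mu_j(y_{j-1}-\hat x_j)\in\mathcal M(\hat x_j)$, they also give

$$\varrho_{j+1}\le\varrho_j+\mu_{j+1}\|y_j-\hat x_j\|_{L^2}\le(1+2^{-j})\varrho_j .$$

Thus $\varrho_j\le3\mu_1R$ for all $j$.

Because $\hat x_J=\operatorname{prox}_{g/L}(y-F(\hat x_J)/L)$, we have $\|z-y\|\le2\|y-\hat x_J\|$. The vector $v=L(y-z)+F(z)-F(y)$ lies in $\mathcal M(z)$, and

$$\|v\|_{L^2}\le4\varrho_J\le12\mu_1R,\qquad\|z-x^0\|_{L^2}\le\sum_{j\le J}2\varrho_j/\mu_j\le18R .$$

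By monotonicity, $\operatorname{Gap}(z)\le\|v\|(\|z-x^0\|+2R)$. Cauchy–Schwarz then gives $\mathbb E\operatorname{Gap}(z)\le240\mu_1R^2=\varepsilon$. ∎

*Proof of Theorem 4(b).* Use the normalization and the set $\Sigma$ of Appendix C. Take windows of length $\ell=\lfloor n/2\rfloor$, and put

$$m=\lfloor4Q/\ell\rfloor+1\le13T/\lambda .$$

For $0\le k\le2m-2$, let $B_k^\sigma$ be a set of exactly $\ell$ indices containing those of window $k$. Give each $\sigma\in\Sigma$ a block $\mathbb R^{2m}$, on which $f=s^{-1/2}f^0$ and

$$A_i=\frac n{2(n-\ell)}\sum_{k:\ i\notin B_k^\sigma}\big(e_{k+2}e_{k+1}^\top-e_{k+1}e_{k+2}^\top\big).$$

These matrices are skew-symmetric and hence monotone. They have norm at most $2$ and average $P$, and $\|x^*\|=2$.

During window $k$ of $\sigma$, the link between coordinates $k+1$ and $k+2$ is absent from every applied matrix. So in the block of $\sigma$, every $v\in V(\sigma)$ is supported on the first $m$ coordinates. Lemma 4 and (5) give $\operatorname{Gap}(v)\ge3/(m\sqrt s)$.

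By Lemma 3, $T\le384m\sqrt s\le4992\cdot4^rT/\lambda$. Hence $r\ge\frac12\log\lambda-7$. ∎
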